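\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}
\usepackage{fullpage}

\newcommand{\diam}{\mathbf{diam}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbf R}

\title{Short Proofs of (Corrected) Spectral Bounds\\ on the Cost of MEV}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
    The cost of miner extractable value (MEV) is the gap between a validator's
    best and average payoff over all orderings of a block. Angeris, Chitra,
    Diamandis, and Kulkarni state upper and lower bounds on this gap using the
    spectrum of a connected graph on the orderings. We give a single chain of
    inequalities, free of Fourier analysis, that yields their upper bound for
    every payoff. The same chain yields their lower bound whenever the average
    payoff is at least as far from the maximum as from the minimum, a condition
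    that their argument also needs. As originally stated, the lower bound is
    false on every connected graph once the block consists of three or more
    distinct transactions. We replace it with a bound that holds for every
    payoff, is the best possible for each graph when the transactions are
    distinct, and takes one line to prove.
\end{abstract}

\section*{Introduction}
A validator who assembles a block can profit from choosing the order of its
transactions. This profit is one form of \emph{miner extractable value}, or
MEV~\cite{daian}. Angeris, Chitra, Diamandis, and Kulkarni~\cite{acdk} measure
it by the \emph{cost of MEV}, written $C(f)$: the largest value of the payoff
$f$ over the $N = n!$ orderings of $n \ge 2$ transactions, less its average
value.

\paragraph{Spectral bounds.} Join the orderings by the edges of any connected
graph $G$, and let $C_G(f)$ be the sum of the squared differences of $f$ across
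the edges. The final result of~\cite[\S3.3.1]{acdk}, which we take as its main
theorem, is the claim that
\begin{equation}\label{eq:original}
    \sqrt{\frac{C_G(f)}{\lambda_N N}} \;\le\; C(f) \;\le\; \sqrt{\frac{C_G(f)}{\lambda_2}},
\end{equation}
where $\lambda_2$ and $\lambda_N$ are the smallest and largest nonzero
eigenvalues of the Laplacian of $G$. The only assumptions made on $f$ are
normalizations that every nonnegative payoff satisfies.

\paragraph{Earlier work.} The argument in~\cite{acdk} diagonalizes the
Laplacian and defines a graph Fourier transform. After a normalization, it
expresses the cost through the first Fourier coefficient, derives an
intermediate bound from Parseval's identity, and then treats the two sides
of~\eqref{eq:original} separately. A further bound, in terms of the diameter
of $G$, is deduced from an eigenvalue estimate in~\cite{mohar}. We know of no
other argument for~\eqref{eq:original}, and of no earlier correction. The closest related work on
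MEV is that of Chitra~\cite{chitra}, who studies the same cost using
representations of the symmetric group and gives bounds of a different kind.
Outside of MEV, estimates like the upper bound are known as discrete Sobolev
inequalities; see, for example,~\cite{ywk}.

\paragraph{A correction.} The left inequality in~\eqref{eq:original} cannot be
proved as stated. For $n \ge 3$ distinct transactions, every connected graph
admits a nonnegative payoff that violates it (\S\ref{sec:counter}). The
original argument establishes this inequality only under the additional
condition
\begin{equation}\label{eq:skew}
    C(-f) \le C(f),
\end{equation}
where $C(-f)$ is the average payoff less the smallest one.

\paragraph{This paper.} We show that, for every connected $G$ and every payoff
$f$,
\begin{equation}\label{eq:main}
    \lambda_2\, C(f)^2 \;\le\; C_G(f) \;\le\; \lambda_N N\, C(f)\, C(-f).
\end{equation}
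This contains the upper bound of~\eqref{eq:original} in full, and the lower
bound under~\eqref{eq:skew}, with the original constants. We also show that,
with no condition on $f$,
\begin{equation}\label{eq:degree}
    C(f) \ge \frac1N \sqrt{\frac{C_G(f)}{\Delta}},
\end{equation}
where $\Delta$ is the largest degree of $G$. For distinct transactions, this
constant is optimal on every connected graph. Both proofs rest on one
observation: the cost is the mean of a nonnegative vector with a zero entry.
The observation also gives the Lipschitz and diameter bounds of~\cite{acdk}
with better constants. None of our proofs relies on a cited result.

\section{The cost of MEV}
We begin with the definition from~\cite{acdk} and the rewriting of it that is
used throughout.

\paragraph{Set up.} Let $A$ be a set of actions, $f: A^n \to \reals$ a payoff,
and $S$ the set of $N = n!$ permutations of $n \ge 2$ positions. The cost of
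MEV at the transactions $x \in A^n$ is
\[
    C(f, x) = \max_{\pi \in S} f(\pi(x)) - \frac1N \sum_{\sigma \in S} f(\sigma(x)).
\]
When $x$ is fixed, we list the permutations as $\pi_1, \dots, \pi_N$, regard
$f$ as the vector with entries $f_i = f(\pi_i(x))$, and write $C(f)$ for the
cost. If the entries of $x$ are distinct, every vector in $\reals^N$ arises
from some payoff.

\paragraph{Shortfall.} The \emph{shortfall} of ordering $i$ is what the
validator gives up by using it:
\[
    h_i = \max_j f_j - f_i.
\]
Write $c = C(f)$ and $r = \max_j f_j - \min_j f_j$, so that $r - c = C(-f)$.
Directly from these definitions,
\begin{equation}\label{eq:shortfall}
    \sum_i h_i = Nc, \qquad 0 \le h_i \le r ~\text{ for all } i, \qquad h_v = 0 ~\text{ for some } v.
\end{equation}

\section{Smoothness over transactions}
As a first use of the shortfall, we recover the two general bounds
of~\cite[\S2.1]{acdk}. (The reader interested only in~\eqref{eq:main} may go
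straight to~\S\ref{sec:graphs}.) Let $B \subseteq A^n$ be closed under
permutations, and suppose that
\[
    |f(x) - f(y)| \le K d(x, y) \quad \text{for all } x, y \in B,
\]
where $K \ge 0$ and $d$ is any nonnegative function on $B \times B$.

\paragraph{Global bound.} If $d \le t$ everywhere, then, for all $x \in B$,
\[
    C(f, x) \le (1 - 1/N)Kt.
\]
Indeed, the cost is the mean of $N$ shortfalls. One of these is zero, and each
of the others is a difference of two values of $f$ on $B$, so is at most $Kt$.
The bound given in~\cite{acdk} is the larger quantity
$2Kt + \inf_{y \in B} C(f, y)$.

\paragraph{Lipschitz bound.} If $d$ is unchanged when the same permutation is
applied to both arguments, then, for all $x, y \in B$,
\[
    |C(f, x) - C(f, y)| \le 2(1 - 1/N)K d(x, y).
\]
To prove this, write the mean shortfall as
\[
    C(f, x) = \max_{\pi \in S} \frac1N \sum_{\sigma \ne \pi} \bigl(f(\pi(x)) - f(\sigma(x))\bigr).
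\]
Replacing $x$ by $y$ moves each of the $N-1$ summands by at most $2Kd(x, y)$,
whatever $\pi$ is, and the claim follows. The constant in~\cite{acdk} is $2K$.

\section{Smoothness over graphs}\label{sec:graphs}
From here on the transactions are fixed. We first prove~\eqref{eq:main}, then
give bounds that involve no eigenvalues, and end with the counterexample.

\subsection{Definitions}
Let $G$ be a connected simple graph on the vertices $1, \dots, N$, with edge
set $E$ and largest degree $\Delta$. Its Laplacian is the symmetric matrix $L$
for which
\[
    C_G(g) = \sum_{\{i, j\} \in E} (g_i - g_j)^2 = g^T L g, \qquad g \in \reals^N.
\]
We have $L\ones = 0$, where $\ones$ is the vector of ones, and we write the
eigenvalues of $L$ as $0 = \lambda_1 \le \lambda_2 \le \dots \le \lambda_N$.

\paragraph{Eigenvalues.} The only fact about eigenvalues that we need is
Rayleigh's principle:
\begin{equation}\label{eq:rayleigh}
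    \lambda_2 \|g\|_2^2 \le C_G(g) \le \lambda_N \|g\|_2^2 \quad \text{whenever } \ones^T g = 0.
\end{equation}
For completeness, here is the standard proof. Let $u$ minimize or maximize $C_G$ among
unit vectors orthogonal to $\ones$. By Lagrange multipliers,
$Lu = \mu u + \nu \ones$, and multiplying by $\ones^T$ gives $\nu = 0$. The
extreme value $C_G(u) = \mu$ is therefore an eigenvalue. Since $G$ is connected,
$C_G$ vanishes only on constant vectors, so $\lambda_2 > 0$ and $\mu > 0$.
Hence $\lambda_2 \le \mu \le \lambda_N$.

\subsection{Spectral bounds}
We claim that every $f \in \reals^N$ satisfies~\eqref{eq:main}; that is,
\[
    \lambda_2\, C(f)^2 \le C_G(f) \le \lambda_N N\, C(f)\, C(-f).
\]

\paragraph{Proof.} The vector $h - c\ones$ sums to zero, and its differences
across edges are those of $f$, up to sign. Its squared norm is
$\sum_i (h_i - c)^2 = \sum_i h_i(h_i - c)$. So
\[
    \lambda_2 c^2
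    \;\le\; \lambda_2 \sum_i (h_i - c)^2
    \;\le\; C_G(f)
    \;\le\; \lambda_N \sum_i h_i(h_i - c)
    \;\le\; \lambda_N N c\,(r - c).
\]
The first inequality keeps only the term with $h_v = 0$, the middle two
are~\eqref{eq:rayleigh}, and the last uses $0 \le h_i \le r$ and
$\sum_i h_i = Nc$. Since $r - c = C(-f)$, this is the claim.

\paragraph{Implications.} The left half of~\eqref{eq:main} is the upper bound
in~\eqref{eq:original}. If~\eqref{eq:skew} holds, the right half gives
$C_G(f) \le \lambda_N N C(f)^2$, which is the lower bound
in~\eqref{eq:original}. For an arbitrary payoff, we have
$r = \max_i h_i \le Nc$, so $C(-f) \le (N-1)C(f)$ and
\begin{equation}\label{eq:repaired}
    C(f) \ge \sqrt{\frac{C_G(f)}{\lambda_N N(N-1)}}.
\end{equation}

\paragraph{Tightness.} Take the complete graph, where $L = NI - \ones\ones^T$
and $\lambda_N = N$, and let $f$ be the indicator of $k$ vertices, with
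$0 < k < N$. Then
\[
    C_G(f) = k(N-k), \qquad C(f) = 1 - k/N, \qquad C(-f) = k/N,
\]
so the right half of~\eqref{eq:main} is an equality. When $k = N-1$, so
is~\eqref{eq:repaired}.

\paragraph{Discussion.} The individual steps of the chain are not new. Its
left half consists of the two estimates behind the upper bound in~\cite{acdk},
with the Fourier transform and the normalization removed. Its last step is the
usual proof of the Bhatia--Davis variance inequality~\cite{bd}, and the bound
on the variance that underlies~\eqref{eq:repaired} is also classical (see,
for example,~\cite{ws}). That last step takes the place of the whole Fourier
argument for the lower bound. It also supplies the factor $C(-f)$ that makes
the statement true for all payoffs.

\subsection{Bounds without eigenvalues}
For bounds in terms of the degree and the diameter,
even~\eqref{eq:rayleigh} is unnecessary.

\paragraph{Lower bound.} Every $f$ satisfies~\eqref{eq:degree}. Since the
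shortfalls are nonnegative,
\begin{equation}\label{eq:degree-proof}
    C_G(f) = \sum_{\{i,j\} \in E} (h_i - h_j)^2
    \le \sum_{\{i,j\} \in E} (h_i^2 + h_j^2)
    \le \Delta \sum_i h_i^2
    \le \Delta \Bigl(\sum_i h_i\Bigr)^2,
\end{equation}
and the right side equals $\Delta N^2 c^2$ by~\eqref{eq:shortfall}. We exhibit
a case of equality in~\S\ref{sec:counter}.

\paragraph{Upper bound.} If $\diam(G)$ denotes the diameter of $G$, every $f$
satisfies
\begin{equation}\label{eq:diam}
    C(f) \le (1 - 1/N)\sqrt{\diam(G)\, C_G(f)}.
\end{equation}
To prove this, follow a shortest path from $v$ to $i$. This writes
$h_i = f_v - f_i$ as a sum of differences across at most $\diam(G)$ distinct
edges, so $h_i^2 \le \diam(G)\, C_G(f)$ by Cauchy--Schwarz. Now take square
roots and average over $i$, recalling that $h_v = 0$. (The path estimate is
well known; Lenz and Stollmann~\cite[Prop.~3.1]{ls} trace it to Beurling and
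Deny.) The bound obtained in~\cite{acdk} by way of~\cite{mohar} has the larger
factor $\sqrt N/2$ in place of $1 - 1/N$.

\paragraph{Transposition graph.} Join two orderings when they differ by one
swap. Every vertex then has degree $n(n-1)/2$. The diameter is at most $n-1$,
since the positions can be corrected one at a time.
By~\eqref{eq:degree} and~\eqref{eq:diam}, every $f$ satisfies
\[
    \frac{1}{n!}\sqrt{\frac{2\,C_G(f)}{n(n-1)}} \le C(f) \le \Bigl(1 - \frac{1}{n!}\Bigr)\sqrt{(n-1)\,C_G(f)}.
\]
If~\eqref{eq:skew} holds as well, then $r \le 2c$, so
$\sum_i h_i^2 \le rNc \le 2Nc^2$. Using this in the last step
of~\eqref{eq:degree-proof} gives $C_G(f) \le n(n-1)\,n!\,C(f)^2$, which is the
lower bound stated for this graph in~\cite{acdk}.

\subsection{A counterexample}\label{sec:counter}
We now show that, on every connected graph,~\eqref{eq:degree} is attained and,
if $n \ge 3$, the lower bound in~\eqref{eq:original} fails.

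\paragraph{One bad ordering.} Suppose the transactions are distinct, and let
$w$ be a vertex of degree $\Delta$. Let the validator earn $0$ from ordering
$w$ and $1$ from every other ordering. Then
\[
    C(f) = 1/N, \qquad C_G(f) = \Delta,
\]
so~\eqref{eq:degree} is an equality. On the other hand,
$(a-b)^2 \le 2a^2 + 2b^2$ gives $C_G(g) \le 2\Delta\|g\|_2^2$ for all $g$, and
so $\lambda_N \le 2\Delta$. When $N > 2$, it follows that
\[
    \sqrt{\frac{C_G(f)}{\lambda_N N}} \ge \frac{1}{\sqrt{2N}} > \frac1N = C(f).
\]
For three transactions, the cost is $1/6$, while the claimed lower bound is at
least $1/\sqrt{12} \approx 0.289$.

\paragraph{The missing condition.} The argument of~\cite[\S3.3]{acdk} assumes
$\max_i f_i \ge \max_i (-f_i)$ in order to identify the largest payoff with
$\|f\|_\infty$. Adding a constant to $f$ can always arrange this, and the
payoff above satisfies it. The resulting inequality, however, is then applied
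to $f$ minus its mean. For that vector the assumption reads $C(f) \ge C(-f)$,
which is~\eqref{eq:skew}, and no added constant changes either side. In our
example, $C(-f) = (N-1)C(f)$.

\section{Conclusion}
Viewing the cost of MEV as a mean shortfall reduces its spectral bounds to
Rayleigh's principle and two termwise comparisons. On any connected graph, this
proves the upper bound of~\cite{acdk} for all payoffs, and the lower bound for
all payoffs covered by the original argument. For general payoffs the stated
lower bound is false, and~\eqref{eq:main} or~\eqref{eq:degree} can be used in
its place.

\paragraph{Future work.} By~\eqref{eq:main}, the lower bound
in~\eqref{eq:original} overstates the cost of a nonconstant payoff by a factor
of at most $\sqrt{C(-f)/C(f)}$. It would be useful to know how large this
factor is for the payoffs of deployed protocols, such as liquidations that
succeed under nearly every ordering.

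\end{document}
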